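# Sub-Local Learning of Gaussian Bayesian Networks with Arbitrary Hubs in Near-Quadratic Time from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hubs make a Bayesian network difficult to learn from few samples. Conditioning on many neighbors of a hub erases true dependences, while trying all small conditioning sets takes time $p^{\Theta(d)}$ for $p$ nodes with at most $d$ parents each. We prove that neither cost is necessary in the Gaussian case. Suppose that edges and v-structures have partial correlations of magnitude at least $\lambda$ for conditioning sets of size at most $d$, and that the correlation matrix of each node with its parents has eigenvalues at least $\kappa$. We recover the equivalence class from $O(d\lambda^{-2}\kappa^{-2}\log p)$ samples, in time $O(p^2\log^4 p)$ for fixed $d,\lambda,\kappa$. The maximum degree and the condition number of the covariance matrix are unrestricted. A second version runs in time $2^{O(d)}p^2$ times a polynomial in $d$, $1/\lambda$, $1/\kappa$ and $\log p$. The method lets only one node of each pair adjust for the other, which makes the search for parents a triangular problem even though the causal order is unknown. We also prove that a comparable algorithm for strongly faithful discrete networks would learn juntas in fixed-parameter time.

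**Keywords:** Bayesian networks, constraint-based learning, hubs, strong faithfulness, fixed-parameter algorithms

## 1. Introduction

Regulatory networks often have thousands of variables, few observations, and a very uneven degree distribution. Each gene may have only a few regulators, while one regulator controls hundreds of genes. The number of parameters of such a network is governed by the in-degree $d$. The cost of constraint-based algorithms such as PC (Spirtes et al., 2001) and MaxMin (Tsamardinos et al., 2006) is governed by the hubs.

Mahdi and Mezey (2013) identified two reasons why these algorithms lose the edges of hubs. Each such edge must survive very many tests, and its dependence fades as more children of the hub enter the conditioning set. Their light mutual min (LMM) algorithm is *sub-local*: it collects evidence from both ends of an edge, and it may let only one end condition on the other. LMM performed well in simulations. Its correctness proof, however, works by showing that the relaxation switches off in the large sample limit. Its worst-case cost remains $O(p^2 2^q)$, where $q$ is the size of the largest neighbor set.

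This leaves open the question behind the heuristic. Can the effect of hubs be removed from the sample size and the running time together, with a guarantee of exact recovery?

## 2. Contribution

We answer the question positively for Gaussian networks, with an algorithm that we call one-sided elimination (OSE). Theorem 4 gives two guarantees.

- The first uses the sample size known to suffice for exhaustive testing of all conditioning sets of size $d$, up to the factor $\kappa^{-2}$. The exponent of $p$ in the running time falls from $d+2$ to $2$.
- The second uses polynomially more samples in $d/\kappa$ and achieves the form $p^2 2^q$ with $q$ replaced by $O(d)$. If $1/\lambda$ and $1/\kappa$ are polylogarithmic, it needs only polynomial time and polylogarithmically many samples up to $d=O(\log p)$.

To our knowledge, these are the first guarantees for general graphs with unbounded hubs that combine logarithmic sample size with a running time exponent independent of $d$.

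The main observation is that every set of nodes contains one that the others cannot predict well, namely its last node in the causal order. We cannot identify that node, but any poorly predicted node serves equally well. Removing such nodes one at a time produces an order that can replace the restricted eigenvalue condition of sparse regression, which hubs violate.

Theorem 5 shows that the picture changes for variables with four states. There, finding the hubs of a strongly faithful network is at least as hard as learning juntas.

Section 3 states the assumptions, Section 4 reviews earlier work, and Section 5 shows what goes wrong near a hub. Section 6 presents OSE and its guarantee, and Section 7 treats the discrete case. The proofs are in the Appendices.

## 3. Definitions and Preliminaries

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,p\}$. The *family* of a node $i$ consists of $i$ and its parents $pa(i)$. A *sink* is a node without children. A *v-structure* is a path $j\to i\leftarrow k$ with $j,k$ non-adjacent. For $W\subseteq V$, the induced subgraph is $G[W]$, and $N_W(i)$ is the set of neighbors of $i$ in $W$. The partial correlation of $j$ and $k$ given $Z\subseteq V\setminus\{j,k\}$ is $\rho_{jk|Z}$.

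**Definition 1 (Gaussian Bayesian Network)** *A centered Gaussian vector $X$ is Markov to $G$ if each $X_i$ is a linear combination of its parents plus a noise term that is independent of the non-descendants of $i$.*

We use two standard consequences. The marginal on a set closed under taking parents is Markov to the induced subgraph. Also, a node is independent of all remaining nodes given its *Markov blanket*, which consists of its parents, its children and their other parents.

**Theorem 2 (Verma and Pearl, 1990; Chickering, 1995)** *Two DAGs are Markov equivalent if and only if their skeletons and v-structures agree. In that case one can be turned into the other by a sequence of reversals of edges $j\to k$, each satisfying $pa(k)=pa(j)\cup\{j\}$ when it is reversed.*

Thus any DAG equivalent to $G$ determines the completed partially directed acyclic graph (CPDAG) of $G$.

**Definition 3 (Terminal Node)** *A node is terminal in $W$ if it is a sink of some DAG equivalent to $G[W]$.*

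The learner is given $1\le d<p$ and $\lambda,\kappa\in(0,1]$ such that the following hold.

- **A1:** $X\sim N(0,\Sigma)$ is Markov to $G$, and no node has more than $d$ parents.
- **A2:** If $|Z|\le d$, then $|\rho_{jk|Z}|\ge\lambda$ whenever $j,k$ are adjacent, and whenever $Z$ contains the middle node of a v-structure $j\to i\leftarrow k$.
- **A3:** The correlation matrix of every family has smallest eigenvalue at least $\kappa$.

Our algorithm is invariant to the scale of each variable, so we take $\Sigma_{ii}=1$.

A2 is weaker than restricted strong faithfulness (Uhler et al., 2013). It stops at conditioning sets of size $d$ and asks nothing of non-colliders.

For fixed $d$, A3 says only that no node is almost determined by its parents. Indeed, A3 makes every noise variance at least $\kappa$. Conversely, suppose every noise variance is at least $v$. Then a family correlation matrix has determinant at least $v^d$. The product of all its eigenvalues except the smallest is at most $e$, by the AM–GM inequality, so A3 holds with $\kappa=v^d/e$. In particular, for fixed $d$, A3 follows from the upper bound on partial correlations assumed by Kalisch and Bühlmann (2007).

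## 4. Constraint-Based and Regression-Based Algorithms

Kalisch and Bühlmann (2007) proved high-dimensional consistency of PC, and Nandy et al. (2018) did so for greedy equivalence search. Both restrict the degrees. Testing all sets of size at most $d$ removes this restriction and needs $O(d\lambda^{-2}\log p)$ samples, but it uses about $p^{d+2}$ tests. Sondhi and Shojaie (2019) allow hubs and use smaller sets, under conditions that limit the number of short paths and the influence of long ones.

With an independence oracle, the MARVEL algorithm of Mokhtarian et al. (2021) needs only $O(p^2+pd^22^d)$ tests. It is the closest predecessor of OSE. We take from it the recursive removal of nodes, the updating of their neighbors only, and the form of the local test in Section 6.4. The removal of potential sinks goes back to Dor and Tarsi (1992). MARVEL starts from all Markov blankets, and the tests that find them condition on sets as large as the neighborhood of a hub. The recent bounds of Franquesa Monés et al. (2026) also count oracle tests without restricting their size.

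Other methods assume equal noise variances, or a similar condition that reveals the causal order. Gao et al. (2022) use $p^{O(d)}$ time. The polynomial-time methods of Ghoshal and Honorio (2018), Daskalakis et al. (2025) and Shin et al. (2026) have sample bounds that grow at least linearly with the number of children of a hub, when edge weights are bounded away from zero. Shin et al. recover parents by a backward pass along the causal order. Our backward passes use an order that need not be causal.

For regression on ill-conditioned covariates, Kelner et al. (2023, 2024) handle a small number of latent factors or outlying eigenvalues. Their rescaling step, like our ordering step, asks how well each covariate is predicted by the others under an $\ell_1$ constraint.

## 5. Difficulties when Learning Networks with Hubs

One example shows the obstacles. Take $d\ge2$ independent standard normal hubs $H_1,\dots,H_d$, put $\Theta=d^{-1/2}\sum_kH_k$, and add $p-d$ leaves $Y_j=\Theta+\varepsilon_j$ with standard normal noise. Let $Z$ contain $a<d$ hubs and $\ell$ leaves, and put $t=1-a/d$. For hubs $H,H'$ and a leaf $Y$ outside $Z$,

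$$\operatorname{Cov}(H,Y\mid Z)=\frac1{\sqrt d\,(1+\ell t)},\qquad \operatorname{Cov}(H,H'\mid Z)=-\frac{\ell}{d(1+\ell t)}.\tag{1}$$

Hence A2 holds with $\lambda=1/(3d^{3/2})$. The family of a leaf has smallest eigenvalue $1-1/\sqrt2$, so A3 holds with $\kappa=1/4$. Neither constant depends on $p$.

### 5.1 Small Conditioning Sets Are Too Numerous

Every hub has $p-d$ neighbors. An algorithm that confirms its edges against all $d$-subsets of those neighbors performs on the order of $p^{d+1}$ tests for fixed $d$.

### 5.2 Large Conditioning Sets Erase the Edges

By (1), the partial correlation of a hub and a leaf given $\ell$ other leaves is at most $1/(1+\ell)$. Tests that condition on a whole Markov blanket therefore need a number of samples polynomial in $p$.

### 5.3 Restricted Eigenvalues Vanish

Consider regressing one leaf on all other nodes. The average of the other leaves differs from $\Theta$ by a variable of variance $1/(p-d-1)$. In standardized units this average has $\ell_1$ norm $\sqrt2$, while the true coefficients have $\ell_1$ norm $\sqrt d$. The restricted eigenvalue required in the analysis of the Lasso (Bickel et al., 2009) therefore tends to zero. A disjoint union of $\sqrt p$ such networks also has at least $\sqrt p$ outlying eigenvalues.

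## 6. Methods: One-Sided Elimination (OSE)

OSE repeatedly finds a terminal node and its neighbors, and then removes that node. It splits $2n$ independent samples into two halves. Within the half being used, $\mathbf x_j\in\mathbb R^n$ is the data column of node $j$, scaled to unit Euclidean norm.

Put $\sigma=\sqrt\kappa$. Section 6.3 offers two searches: set $b=1$ for the grid search and $b=2d/\sigma$ for the branching search. For a failure probability $\delta\in(0,1/2)$, define

$$L=\frac{48\,b\sqrt d}{\lambda\sigma},\qquad \eta=\frac{\sigma}{40L},\qquad \mu=\frac{\kappa}{40\log(2p)},\qquad J=\Big\lceil e(d+1)\log\frac{4p^2}{\delta}\Big\rceil .$$

### 6.1 Maintaining Residuals under Deletion

We need the residual of a node $u$ after regression on a *reference set* $R\not\ni u$, with coefficients of $\ell_1$ norm at most $L$. The set $R$ shrinks as the algorithm runs. We use the following smoothed dual objective:

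$$\Phi_{u,R}(r)=\langle r,\mathbf x_u\rangle-\tfrac12\|r\|^2-\mu\log\Big(1+2\sum_{j\in R}\cosh\frac{L\langle r,\mathbf x_j\rangle}{\mu}\Big).\tag{2}$$

A *tracker* for $(u,R)$ starts at $r=0$ and repeats

$$r\leftarrow r+\Lambda^{-1}\nabla\Phi_{u,R}(r),\qquad \Lambda=1+L^2/\mu,$$

until $\|\nabla\Phi_{u,R}(r)\|\le\eta$. After a deletion from $R$, it resumes from its current $r$. The smoothing is that of Nesterov (2005). Jambulapati et al. (2022) used regularization in a similar way to maintain matchings under deletions.

### 6.2 Deciding Which Node Adjusts for Which

Using the first half of the data, start with $R=V$ and keep a tracker for $(u,R\setminus\{u\})$ for each $u\in R$. Repeatedly delete from $R$ the node whose tracker has the largest norm. Write $j\prec u$ if $u$ is deleted before $j$. From now on, $u$ may adjust for $j$ only if $j\prec u$.

Draw $J$ independent random *pools* $U\subseteq V$, each omitting every node independently with probability $1/(d+1)$. Their purpose is to supply, for each terminal node, residuals that involve its neighbors and exclude the node itself.

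Let $W$ be the set of nodes not yet eliminated. For every pool $U$ and every $u\in U\cap W$, keep a tracker $r$ on the second half, with reference set $\{j\in U\cap W:j\prec u\}$. Define the *probe* of $u$ in this pool by

$$g_u=r/\langle r,\mathbf x_u\rangle .$$

Probes resemble the score vectors of the debiased Lasso (Zhang and Zhang, 2014; Javanmard and Montanari, 2014). A score vector must be almost orthogonal to all other columns, which is impossible with bounded norm for the hubs of Section 5. A probe is almost orthogonal only to earlier columns.

### 6.3 Listing Candidate Parent Sets

Fix a node $i$, a pool $U\not\ni i$, and a scale $s\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $s\le1$. Put $\theta=\lambda s$.

If $i$ is terminal and $U$ contains its neighbors, the numbers $\langle g_u,\mathbf x_i\rangle$ form a noisy triangular system in the regression coefficients of $i$. Plain back-substitution could amplify the noise exponentially in $d$. The two searches below prevent this by spending time instead of samples.

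**Grid search.** Let $h=\theta\sigma/(16\sqrt d)$. Start from $(S,\mathbf y)=(\emptyset,\mathbf x_i)$ and proceed recursively.

1. Report $S$. Stop if $|S|=d$.
2. Find the $\prec$-last $u\in U\cap W$ that precedes all members of $S$ and has $|\langle g_u,\mathbf y\rangle|\ge\theta/2$. Stop if there is none.
3. For every $c\in h\mathbb Z$ with $|c-\langle g_u,\mathbf y\rangle|\le\theta/2$, recurse on $(S\cup\{u\},\mathbf y-c\mathbf x_u)$.

**Branching search.** Put $y_u=\langle g_u,\mathbf x_i\rangle$. Put $m_{uj}=\langle g_u,\mathbf x_j\rangle$ for $j\succeq u$, and $m_{uj}=0$ for $j\prec u$. Keep two sets $S\subseteq Q$, initially empty, and scan $u\in U\cap W$ from last to first. At node $u$, form

$$M=(m_{vj})_{v\in Q,\,j\in S},\qquad A=M^{\mathsf T}M,\qquad m=(m_{uj})_{j\in S}.$$

The rows of $M$ indexed by $S$ form a triangular matrix with unit diagonal, so $A$ is invertible. Expressions containing $A^{-1}$ are zero when $S$ is empty.

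1. If $m^{\mathsf T}A^{-1}m\le12d/\kappa$, add $u$ to both $S$ and $Q$ when $|y_u-m^{\mathsf T}A^{-1}M^{\mathsf T}y_Q|\ge\theta/2$, and otherwise skip $u$.
2. If $m^{\mathsf T}A^{-1}m>12d/\kappa$, add $u$ to $Q$ and follow two branches, one of which also adds $u$ to $S$.

Abandon a branch if $|S|>d$ or $|Q|>2d$. Each branch that finishes the scan reports $S$.

### 6.4 OSE Algorithm for Recovery of the Equivalence Class

Let $\hat\rho$ denote sample partial correlations, computed from the uncentered second moments of the second half. A reported set $T$ *passes* for $i$ if both of the following hold.

- **T1:** $|\hat\rho_{iv|T}|<\lambda/2$ for every $v\in W\setminus(T\cup\{i\})$.
- **T2:** $|\hat\rho_{jk|Z}|\ge\lambda/2$ whenever $i\in Z\cup\{j,k\}\subseteq T\cup\{i\}$.

No test conditions on more than $d$ variables.

> **Algorithm 1: OSE**
>
> 1. Compute $\prec$. Set $W=V$, draw the pools, start their trackers, and mark every node.
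> 2. While $W\ne\emptyset$:
>    - (a) *Examine* each marked $i\in W$: erase its stored set, and run the search for every pool $U\not\ni i$ and every scale. If a reported set passes, store it as $T_i$. Unmark $i$.
>    - (b) Take the node $i\in W$ of smallest index that has a stored set. Record the edges $j\to i$ for $j\in T_i$.
>    - (c) Delete $i$ from $W$ and from all reference sets. Mark the members of $T_i$.
> 3. Return the recorded DAG.

The algorithm reports failure if a probe is undefined or step (b) finds no node.

### 6.5 Sample Size and Complexity Analysis

Time is measured in real arithmetic operations, including exponentials and square roots.

**Theorem 4** *There is an absolute constant $C$ such that, under A1–A3, OSE returns a DAG Markov equivalent to $G$ with probability at least $1-\delta$ in each of the following cases.*

*(a) The grid search is used and*
$$n\ge C\,\frac{d}{\lambda^2\kappa^2}\log\frac p\delta .$$
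*The running time is then $O\big((Cd/\kappa)^{d/2}\,n^4p^2\big)$.*

*(b) The branching search is used and*
$$n\ge C\,\frac{d^3}{\lambda^2\kappa^3}\log\frac p\delta .$$
*The running time is then $O(C^d\,n^4p^2)$.*

The output is a DAG by construction, so conflicting v-structures cannot arise.

## 7. Comparison with the Discrete Case

Mahdi and Mezey suggested extending their criterion beyond Gaussian data. The next result limits what any such extension can guarantee.

Let $p\ge d+2$ and let $H\subset V$ have size $d$. Let $f:\{\pm1\}^d\to\{\pm1\}$ depend on all its arguments. Draw $\xi$ uniformly from $\{\pm1\}^p$ and put $Y=f(\xi_H)$. The *junta problem* is to find $H$ from samples of $(\xi,Y)$. All known algorithms need time $p^{\Omega(d)}$ in the worst case (Mossel et al., 2004; Valiant, 2015).

Draw independent signs $\zeta_j$ with mean $1/2$, and define the four-state variables

$$X_j=(\xi_j,\ \zeta_jY),\qquad j\in V.\tag{3}$$

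Let $G_H$ consist of a complete DAG on $H$ and all edges from $H$ to $V\setminus H$. Its maximum in-degree is $d$.

**Theorem 5**

*(a) The distribution (3) is Markov to $G_H$, and all entries of its conditional probability tables are at least $3^{-d}/4$. Whenever $Z$ does not d-separate $j$ and $k$,*
$$I(X_j;X_k\mid X_Z)\ge 2^{-5}\,16^{-d}\,9^{-|Z|}.$$

*(b) An algorithm that recovers the skeleton of every such network from $n$ samples in time $t$ solves the junta problem from $n$ samples in time $t+O(np+p^2)$, with the same success probability.*

*(c) Let $f$ be parity and $d\le\ell\le p$. Suppose an algorithm accesses the distribution only through adaptive queries for exact marginals of at most $\ell$ variables. If it recovers the skeleton with probability at least $1/2$ for every $H$, then it makes at least $\frac12(p/\ell)^d-1$ queries in the worst case.*

Part (c) covers any ranking of edges by low-order dependence measures, whether one-sided or joint. In contrast, OSE depends on Gaussian data only through pairwise statistics.

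The NP-hardness result of Chickering et al. (2004) does not impose faithfulness on the observed variables. The preprint *Causal Discovery from Batched Marginal Tables* (2027) constructs pairs of faithful distributions that agree on every marginal not containing a prescribed set. In (c), all choices of $H$ agree with one common law in this sense, which is what defeats adaptive queries.

## 8. Conclusion

Under A1–A3, hubs affect neither the sample bound nor the running time bound for learning a Gaussian network. One-sided adjustment, which LMM uses as a small sample heuristic, gives exact recovery when the direction of adjustment is chosen by predictability. For discrete networks, strong faithfulness cannot give a comparable result unless juntas are easy to learn.

Our results are theoretical, and we have not optimized the constants or the factor $n^4$. Exhaustive testing does not need A3. We do not know whether a fixed-parameter algorithm with logarithmic sample size can also do without it.

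## Appendix A. Proof of Correctness

Throughout this appendix A1–A3 hold. In both cases of Theorem 4 we have $n\ge C_0\eta^{-2}\log(p/\delta)$, where $C_0$ can be made as large as needed by the choice of $C$. Note that $L\ge\sqrt d\ge1$, $\eta\le\sigma/40$ and $\eta^{-2}\ge d/\lambda^2$.

### A.1 Elimination of Terminal Nodes

Let $W_0=V$. Let $i_t$ be the terminal node of $W_t$ with smallest index, and put $W_{t+1}=W_t\setminus\{i_t\}$. This sequence depends only on $G$.

**Lemma 6**

*(i) Let $D$ be equivalent to $G[W_t]$. Adding $i_{t-1},\dots,i_0$ in turn, each $i_k$ with parents $N_{W_k}(i_k)$, gives a DAG equivalent to $G$. The vector $X_{W_t}$ is Markov to $D$, and each family of $D$ lies inside a family of $G$.*

*(ii) A node of $W_{t+1}$ not adjacent to $i_t$ is terminal in $W_t$ if and only if it is terminal in $W_{t+1}$.*

**Proof** Let $i$ be a sink of a DAG $D'$ equivalent to $G[W]$. Take any DAG equivalent to $G[W\setminus\{i\}]$ and add $i$ with parents $N_W(i)$. The result has the skeleton of $G[W]$. Its v-structures containing $i$ are those of $D'$, and the others are those of $G[W\setminus\{i\}]$. By Theorem 2 it is equivalent to $G[W]$. Iterating proves the first claim.

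In the extended DAG, $W_t$ is closed under taking parents, which gives the Markov property. A reversal of $j\to k$ as in Theorem 2 changes only the families of $j$ and $k$, and both new families lie in the old family of $k$. This proves (i).

For (ii), take a DAG in which the node is a sink. Delete $i_t$ from it for one direction, and add $i_t$ to it as above for the other. ∎

Let $i$ be terminal in $W_t$ and put $P=N_{W_t}(i)$. By Lemma 6, $|P|\le d$ and

$$X_i=\sum_{j\in P}\beta_jX_j+\varepsilon,\qquad \varepsilon\sim N(0,\tau^2)\text{ independent of }X_{W_t\setminus\{i\}}.\tag{4}$$

Set $\beta_j=0$ for $j\notin P$. Since A3 passes to subsets of families, $\kappa(1+\|\beta\|_2^2)\le\tau^2\le1$.

For $j\in P$, let $v=\operatorname{Var}(X_j\mid X_{P\setminus\{j\}})\le1$. Then A2 gives $\lambda^2\le\rho_{ij|P\setminus\{j\}}^2=\beta_j^2v/(\beta_j^2v+\tau^2)\le\beta_j^2/\tau^2$. Together with Cauchy–Schwarz, these bounds yield

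$$\sigma\le\tau\le1,\qquad |\beta_j|\ge\lambda\tau\ \ (j\in P),\qquad 1+\|\beta\|_1\le B:=\sqrt{2d}\,\tau/\sigma.\tag{5}$$

### A.2 Properties of Trackers

Define

$$\operatorname{dist}(u,R)=\min_{\|v\|_1\le L}\Big\|\mathbf x_u-\sum_{j\in R}v_j\mathbf x_j\Big\| .$$

Let $r^*_{u,R}$ be the maximizer of (2). A maximum over an empty $R$ is taken to be zero.

**Lemma 7** *A tracker uses $O(np\Lambda/\eta^2)$ operations over any sequence of deletions. Whenever it is at rest, its vector $r$ satisfies*

*(i) $\|r-r^*_{u,R}\|\le\eta$, where $\|r^*_{u,R}\|\le2$;*

*(ii) $\|r\|\ge\operatorname{dist}(u,R)-\eta$;*

*(iii) $\langle r,\mathbf x_u\rangle\ge\|r\|^2-\eta\|r\|-\kappa/40+L\max_{j\in R}|\langle r,\mathbf x_j\rangle|$.*

**Proof** Let $a$ range over the vector $0$ and the vectors $\pm L\mathbf x_j$ for $j\in R$. There are fewer than $2p$ of them. Give them probabilities $w_a\propto e^{\langle r,a\rangle/\mu}$, and let $\bar a=\sum_aw_aa$. Then

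$$\nabla\Phi=\mathbf x_u-r-\bar a,\qquad \nabla^2\Phi=-I-\operatorname{Cov}_w(a)/\mu .$$

So $\Phi$ is $1$-strongly concave and $\Lambda$-smooth. Strong concavity gives $\|r-r^*\|\le\|\nabla\Phi(r)\|\le\eta$.

The vector $\bar a$ is a combination of the $\mathbf x_j$ with coefficients of $\ell_1$ norm at most $L$. Since $r=\mathbf x_u-\bar a-\nabla\Phi$, part (ii) follows.

Writing $\operatorname{Ent}(w)$ for the entropy of $w$, we have

$$\langle r,\bar a\rangle=\mu\log\sum_ae^{\langle r,a\rangle/\mu}-\mu\operatorname{Ent}(w)\ge\max_a\langle r,a\rangle-\kappa/40 .$$

Taking the inner product of $\mathbf x_u=r+\bar a+\nabla\Phi$ with $r$ proves (iii). At $r^*$ the gradient vanishes, and the same calculation gives $\|r^*\|\ge\|r^*\|^2-1/40$. Hence $\|r^*\|\le2$.

The value $\Phi(r)$ starts at no less than $-1/40$ and never exceeds $1/2$. A deletion cannot decrease it, and each gradient step increases it by at least $\eta^2/(2\Lambda)$. There are therefore at most $2\Lambda/\eta^2$ steps in total, each costing $O(np)$. If the numerator and denominator of $\bar a$ are stored, a deletion updates the gradient in $O(n)$ operations. ∎

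### A.3 Sampling Errors

We use Theorem 1.4 of Liaw et al. (2016) in the following form. Let $\Gamma$ be an $n\times p$ standard Gaussian matrix, $\mathcal T\subset\mathbb R^p$ a bounded set, and $z\ge0$. With probability at least $1-e^{-z^2}$,

$$\sup_{v\in\mathcal T}\big|\,\|\Gamma v\|-\sqrt n\,\|v\|\,\big|\le C_1\Big(\mathbb E\sup_{v\in\mathcal T}\langle \omega,v\rangle+z\sup_{v\in\mathcal T}\|v\|\Big).\tag{6}$$

Here $\omega\sim N(0,I_p)$ and $C_1$ is an absolute constant.

Let $\tilde{\mathbf x}_j$ be the raw data column divided by $\sqrt n$. For a terminal node as in (4), put $\mathbf e=\tilde{\mathbf x}_i-\sum_j\beta_j\tilde{\mathbf x}_j$, using the second half.

**Lemma 8** *With probability at least $1-\delta$, the following events all hold.*

- ***E1:*** *In both halves, $\big|\,\|\sum_jv_j\tilde{\mathbf x}_j\|-\sqrt{v^{\mathsf T}\Sigma v}\,\big|\le\eta\|v\|_1/2$ for all $v\in\mathbb R^p$.*
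- ***E2:*** *$|\hat\rho_{jk|Z}-\rho_{jk|Z}|<\lambda/2$ whenever $|Z|\le d$.*
- ***E3:*** *For every $t$ and every terminal $i\in W_t$, some pool omits $i$ and contains $N_{W_t}(i)$.*
- ***E4:*** *For all such $t,i$, every pool $U\not\ni i$ and every $u\in U\cap W_t$, we have $|\langle r^*_{u,R},\mathbf e\rangle|\le2\eta\tau$, where $R=\{j\in U\cap W_t:j\prec u\}$.*

**Proof** We show that each event fails with probability at most $\delta/4$.

For E1, write the data matrix as $\Gamma\Sigma^{1/2}$ and apply (6) to the image of the unit $\ell_1$ ball under $\Sigma^{1/2}$. This set has radius $1$, and the expectation in (6) is at most $\sqrt{2\log(2p)}$. The bound extends to all $v$ by homogeneity.

For E2, consider each set $F$ of at most $d+2$ nodes, and apply (6) to the unit sphere in the span of the corresponding columns of $\Sigma^{1/2}$. The expectation is at most $\sqrt{d+2}$. A union bound over at most $p^{d+2}$ sets gives

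$$(1-\gamma)\Sigma_F\preceq\hat\Sigma_F\preceq(1+\gamma)\Sigma_F,\qquad\gamma=\lambda/5.$$

Schur complements inherit these inequalities, because they are partial minima of quadratic forms. Scale the population conditional covariance of $(j,k)$ given $Z$ to have unit diagonal. Each entry of its sample version is then in error by at most $\gamma$. Thus $|a\hat\rho-\rho|\le\gamma$ for some $a\in[1-\gamma,1+\gamma]$, and so $|\hat\rho-\rho|\le2\gamma<\lambda/2$.

For E3, one pool works for a given pair $(t,i)$ with probability at least $1/(e(d+1))$. There are at most $p^2$ pairs, and the choice of $J$ gives the bound.

For E4, condition on the first half and on the pools. As $W_t$ is deterministic, this fixes $R$. The vector $r^*_{u,R}$ depends only on columns indexed by $W_t\setminus\{i\}$. By (4), $\mathbf e\sim N(0,\tau^2I/n)$ is independent of those columns. Since $\|r^*_{u,R}\|\le2$, each inequality fails with probability at most $2e^{-n\eta^2/2}$. There are at most $p^3J$ inequalities, and $\log(p^3J/\delta)=O(\log(p/\delta))$. ∎

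From now on we assume E1–E4.

### A.4 Correctness of the Searches

**Lemma 9** *Every probe $g_u$, with tracker $r$ and reference set $R$, satisfies*

$$\langle r,\mathbf x_u\rangle\ge0.4\kappa,\qquad \|g_u\|\le2/\sigma,\qquad |\langle g_u,\mathbf x_j\rangle|\le1/L\quad(j\in R).$$

**Proof** By E1, $\|\mathbf x_j-\tilde{\mathbf x}_j\|=|1-\|\tilde{\mathbf x}_j\||\le\eta/2$. Define the population value of $\operatorname{dist}$ by replacing columns with random variables and norms with standard deviations. In either half, $\operatorname{dist}$ is within $\eta(1+L)\le\sigma/20$ of its population value.

Consider a step of the ordering procedure. Among the remaining nodes, the last one in a topological order of $G$ has noise of variance at least $\kappa$, independent of the others. Its population distance from them is at least $\sigma$. By Lemma 7(ii), its tracker has norm at least $\sigma-\sigma/20-\eta\ge0.9\sigma$.

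The selected node $u$ therefore has a tracker $r_0$ with $\|r_0\|\ge0.9\sigma$. For $\|v\|_1\le L$, Lemma 7(iii) and Cauchy–Schwarz give, on the first half,

$$\Big\|\mathbf x_u-\sum_{j\prec u}v_j\mathbf x_j\Big\|\ge\|r_0\|-\eta-\frac{\kappa}{40\|r_0\|}\ge0.84\sigma .$$

On the second half, it follows that $\operatorname{dist}(u,R)\ge0.74\sigma$ for every $R\subseteq\{j:j\prec u\}$.

By Lemma 7(ii), every second-half tracker has $\|r\|\ge0.7\sigma$. Then $\eta\|r\|+\kappa/40\le0.1\|r\|^2$, and Lemma 7(iii) becomes

$$\langle r,\mathbf x_u\rangle\ge0.9\|r\|^2+L\max_{j\in R}|\langle r,\mathbf x_j\rangle| .$$

All three claims follow. ∎

For the next two lemmas, let $W=W_t$, let $i$ be terminal in $W$, and use the notation of (4). Choose a pool $U$ as in E3. By (5) there is a scale with $s\le\tau<2s$, and for this scale $|\beta_j|\ge\theta$ for all $j\in P$.

**Lemma 10** *For every $u\in U\cap W$,*

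$$\Big|\langle g_u,\mathbf x_i\rangle-\beta_u-\sum_{j\succ u}\beta_j\langle g_u,\mathbf x_j\rangle\Big|\le\frac{\theta}{8b}.\tag{7}$$

**Proof** Put $\mathbf e'=\mathbf x_i-\sum_j\beta_j\mathbf x_j$. Since $\langle g_u,\mathbf x_u\rangle=1$, the expression inside the absolute value equals

$$\sum_{j\prec u}\beta_j\langle g_u,\mathbf x_j\rangle+\langle g_u,\mathbf e'-\mathbf e\rangle+\langle g_u,\mathbf e\rangle .$$

As $P\subseteq U\cap W$, Lemma 9 and (5) bound the first term by $B/L$. Since $\|\mathbf e'-\mathbf e\|\le\eta B/2$, the second is at most $\eta B/\sigma=B/(40L)$.

For the third, E1 gives $\|\mathbf e\|\le\tau+\eta B/2\le2\tau$. By E4 and Lemma 7(i), $|\langle r,\mathbf e\rangle|\le4\eta\tau$. Hence

$$|\langle g_u,\mathbf e\rangle|\le\frac{10\eta\tau}{\kappa}=\frac{\tau}{4L\sigma}\le\frac B{4L}.$$

The total is at most $2B/L\le4\sqrt{2d}\,s/(\sigma L)=\sqrt2\,\theta/(12b)\le\theta/(8b)$. ∎

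**Lemma 11** *With this pool and scale, each search reports $P$.*

**Proof** *Grid search.* We show by induction that for each $\ell\le|P|$ the search visits a state in which $S$ consists of the last $\ell$ members of $P$ and

$$\mathbf y=\mathbf x_i-\sum_{j\in S}\beta_j\mathbf x_j+\mathbf q,\qquad\|\mathbf q\|^2\le\ell h^2 .$$

The initial state has this form. Suppose $S\ne P$, and let $k$ be the last member of $P\setminus S$. For any $u\succeq k$ in $U\cap W$ that precedes all of $S$, inequality (7) gives

$$|\langle g_u,\mathbf y\rangle-\beta_u|\le\theta/8+(2/\sigma)\sqrt d\,h=\theta/4 .$$

Among these nodes, $|\beta_k|\ge\theta$ and all other coefficients are zero. The search therefore selects $k$.

Since $h\le\theta/16$, it tries the nearest grid points on both sides of $\beta_k$. For one of them, $(\beta_k-c)\langle\mathbf q,\mathbf x_k\rangle\le0$. The new error $\mathbf q+(\beta_k-c)\mathbf x_k$ then has squared norm at most $(\ell+1)h^2$.

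*Branching search.* Follow the branch that, in case 2, adds $u$ to $S$ exactly when $u\in P$. We claim that $S$ always equals the scanned part of $P$.

Suppose this holds on reaching $u$, with $|Q|\le2d$. By (7),

$$\|y_Q-M\beta_S\|\le\sqrt{2d}\,\frac{\theta}{8b},\qquad |y_u-m^{\mathsf T}\beta_S-\beta_u|\le\frac\theta{8b}.$$

In case 1 we have $\|MA^{-1}m\|^2=m^{\mathsf T}A^{-1}m\le12d/\kappa$. With $b=2d/\sigma$, this gives

$$|y_u-m^{\mathsf T}A^{-1}M^{\mathsf T}y_Q-\beta_u|\le\Big(1+\frac{\sqrt{24}\,d}{\sigma}\Big)\frac{\theta}{8b}\le\frac{3\theta}8 .$$

The decision in case 1 is therefore correct.

It remains to show that this branch is never abandoned. Clearly $|S|\le d$. To bound $|Q|$ we use a determinant argument familiar from linear bandits (Dani et al., 2008). Put $K=12d/\kappa$. Initially $\det A=1$.

Adding $u$ to both sets replaces $M$ by $\begin{pmatrix}M&0\\ m^{\mathsf T}&1\end{pmatrix}$. Column operations remove $m^{\mathsf T}$, so $\det A$ is unchanged. Adding $u$ to $Q$ alone multiplies $\det A$ by $1+m^{\mathsf T}A^{-1}m>K$.

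Immediately after a $(d+1)$-st addition to $Q$ alone, we would have $\det A>K^{d+1}$ and $|Q|\le2d+1\le3d$. All entries of $M$ have magnitude at most $2/\sigma$, so Hadamard's inequality gives $\det A\le(4|Q|/\kappa)^{|S|}\le K^d$. This is a contradiction. Hence $|Q|\le2d$ throughout. ∎

### A.5 Correctness of OSE

**Lemma 12** *Let $W=W_t$, $i\in W$, and $T\subseteq W\setminus\{i\}$ with $|T|\le d$. Then $T$ passes for $i$ if and only if $i$ is terminal in $W$ and $T=N_W(i)$.*

**Proof** Suppose $i$ is terminal and $T=N_W(i)$. The population correlations in T1 vanish by (4). In T2, either $j,k$ are adjacent, or $j\to i\leftarrow k$ is a v-structure with $i\in Z$. By A2 and E2, the set passes.

Conversely, suppose $T$ passes. We work in $G[W]$, to which $X_W$ is Markov by Lemma 6. By T1, E2 and the first part of A2, $T$ contains every neighbor of $i$. It therefore contains every child, and the second part of A2 shows that it contains the whole Markov blanket of $i$. By E2, no population correlation appearing in T2 is zero.

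Fix a topological order of $G[W]$ and put $F=T\cup\{i\}$. We establish two facts.

1. *If $k$ is $i$ or a child of $i$, then $pa(k)$ consists of all members of $F$ that precede $k$.* We already know that $pa(k)\subseteq F$. Any other earlier $j\in F$ would have $\rho_{jk|pa(k)}=0$, and this correlation appears in T2.
2. *Every $k\in T$ that follows $i$ is a child of $i$.* Otherwise, consider the initial segment of the order that ends at $k$. In its induced subgraph, the Markov blanket $Z$ of $i$ lies in $T\setminus\{k\}$. Then $\rho_{ik|Z}=0$, and this correlation appears in T2.

Thus $T=N_W(i)$, and each child of $i$ is adjacent to all other members of $F$.

Reverse all edges leaving $i$. The result is acyclic, since $i$ is now a sink. No v-structure is destroyed, because every other parent of a child of $i$ is adjacent to $i$. None is created, because each former child is adjacent to all other neighbors of $i$. By Theorem 2, $i$ is terminal. ∎

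**Proof of Theorem 4** We show by induction that after step 2(a) of round $t$ we have $W=W_t$, and that exactly the terminal nodes have stored sets, with $T_i=N_{W_t}(i)$.

For marked nodes this follows from Lemmas 11 and 12. In round $0$ all nodes are marked. In a later round, an unmarked node is not adjacent to $i_{t-1}$. Its neighbor set is unchanged, and by Lemma 6(ii) so is its status. Step 2(b) therefore selects $i_t$, which completes the induction. By Lemma 6(i), the output is equivalent to $G$. By Lemma 8, this happens with probability at least $1-\delta$.

For the running time, note that $\Lambda$, $\eta^{-2}$, $J$ and the number of scales are all $O(n)$. There are at most $(J+1)p$ trackers, so Lemma 7 bounds their total cost by $O(n^4p^2)$. The sample covariance matrix costs $O(np^2)$.

Each elimination marks at most $d$ nodes. There are thus at most $(d+1)p$ examinations, each consisting of $O(n^2)$ searches. A grid state has at most $\theta/h+1\le17\sqrt{d/\kappa}$ successors, so a grid search has at most $2(17\sqrt{d/\kappa})^d$ states. A branching search has $O(4^d)$ branches. One state or branch, together with T1 and T2 for its reported set, costs $O(d^5(np+2^d))$. Multiplying these bounds gives the stated running times. ∎

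## Appendix B. Proof of Theorem 5

**(a)** Every law on $X_H$ is Markov to a complete DAG. The vector $X_H$ determines $Y$, so the other nodes are independent given $X_H$. Hence (3) is Markov to $G_H$.

Table entries of nodes outside $H$ are at least $1/8$. Any two values of the probability mass function of $X_H$ have ratio at most $3^d$, and the same is true of its marginals. Table entries of nodes in $H$ are therefore at least $3^{-d}/4$.

If $H\subseteq Z$, then $Z$ d-separates any two remaining nodes. So suppose some $v\in H$ lies outside $Z$. There are two inputs to $f$ that differ only at $v$ and have different outputs. With probability at least $2^{-d}$, the vector $\xi_{Z\cap H}$ agrees with them.

On that event, each value of $Y$ has probability at least $2^{-d}$ given $\xi_Z$. Each observed sign $\zeta_lY$, for $l\in Z$, changes the odds by a factor of at most $3$. Both values therefore have probability at least $2^{-d}3^{-|Z|}$ given $X_Z$. It follows that

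$$\mathbb E\operatorname{Var}(Y\mid X_Z)\ge4^{-d}3^{-|Z|}.$$

For distinct $j,k\notin Z$ we have $\operatorname{Cov}(\zeta_jY,\zeta_kY\mid X_Z)=\frac14\operatorname{Var}(Y\mid X_Z)$. The joint law of two signs with covariance $c$ is at total variation distance $|c|/2$ from the product of its marginals. By Pinsker's inequality, their mutual information is at least $c^2/2$. Data processing and Jensen's inequality now give

$$I(X_j;X_k\mid X_Z)\ge\tfrac1{32}\big(\mathbb E\operatorname{Var}(Y\mid X_Z)\big)^2\ge2^{-5}16^{-d}9^{-|Z|}.$$

**(b)** A labeled example $(\xi,Y)$ is turned into a sample of (3) by drawing the signs $\zeta_j$. This requires no knowledge of $H$ or $f$. Since $p\ge d+2$, the members of $H$ are exactly the nodes adjacent to all others in the skeleton.

**(c)** Let $P_0$ be the law of (3) when $Y$ is replaced by an independent uniform sign. For parity, $Y$ is uniform and independent of $\xi_F$ whenever $H\not\subseteq F$. The marginal on any such $F$ is therefore that of $P_0$.

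Choose $H$ uniformly and fix the random bits of an algorithm that makes at most $q$ queries. Run it with answers from $P_0$, stopping it if it exceeds $q$ queries. At most $q\binom\ell d$ choices of $H$ lie inside a queried set. For every other choice, the true run coincides with this run, and its output is correct for at most one of them.

The success probability is thus at most $\big(q\binom\ell d+1\big)/\binom pd$. The claim follows from $\binom pd/\binom\ell d\ge(p/\ell)^d$. ∎
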